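# CONSISTENCY OF ALL SOLUTIONS OF THE INSTRUMENTAL WEIGHTED VARIABLES EQUATIONS: A CRITERION AND RATES IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

Running head: All solutions of rank-weighted instrumental equations

**Abstract.** Víšek (2009a) gave sufficient conditions for weak consistency of all solutions of the rank-weighted instrumental variables equations, for i.i.d. data of fixed dimension. We give a necessary and sufficient condition for all solutions to converge along every data sequence whose empirical laws tend to a given law, subject to uniform integrability. For ergodic data and nonincreasing weights it yields strong consistency, and also existence of solutions once tied ranks are averaged.

We then let the dimension $p$ grow. We assume independent observations, weights vanishing near 1, continuous residual distributions, and instruments with $q>2$ moments and a small-ball bound. The first stage is linear, and the errors of both stages are jointly a mixture of centred normal laws given the instruments. If a fraction $\eta$ of the responses and regressors is replaced adversarially, every solution has error $O(\sqrt{p/n}+\eta^{1-1/q})$ with high probability, provided this quantity is small relative to the strength of the instruments. No moments of the errors or regressors are needed. The first term is minimax optimal, and the second is sharp for this estimator.

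*Key words and phrases:* Instrumental weighted variables, strong consistency, identification, growing dimension, adversarial contamination.

## INTRODUCTION OF THE SETTING

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\mathbb S$ is the unit sphere of $R^{p+1}$. We observe triples $D_i=(Y_i,X_i,Z_i)\in R\times R^p\times R^p$ from the model

$$Y_i=X_i'\beta^0+e_i,\qquad i=1,\dots,n. \tag{1}$$

The regressors $X_i$ may be correlated with the errors $e_i$, and the $Z_i$ are instruments. The empirical law of the triples is $P_n$. A generic triple $D=(Y,X,Z)$ has law $P$, and $Pf$ or $Ef(D)$ denotes the integral of $f$.

Put $r(\beta)=Y-X'\beta$ and $F_\beta(c)=P(|r(\beta)|\le c)$. The following condition is in force throughout.

**A1** *The function $w:[0,1]\to[0,1]$ is nonincreasing, $w(0)=1$, and $t_w=\sup\{t:w(t)>0\}>0$.*

We call $w$ *trimming* if $w(1-\alpha)=0$ for some $\alpha\in(0,1)$. Write $w_k=w((k-1)/n)$ for $k\le n$ and $w_{n+1}=0$.

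A *ranking* of numbers $x_1,\dots,x_n$ is a permutation $\pi$ such that $x_i<x_j$ implies $\pi(i)<\pi(j)$. The Instrumental Weighted Variables (IWV) estimator solves

$$\sum_{i=1}^n w_{\pi(i)}Z_i\,r_i(\beta)=0,\qquad \pi\ \text{a ranking of }|r_1(\beta)|,\dots,|r_n(\beta)|. \tag{2}$$

When $F_\beta$ is continuous, the population version of the normalized sum is

$$\psi(\beta)=E\big[w\big(F_\beta(|r(\beta)|)\big)Z\,r(\beta)\big].$$

## RECALLING EARLIER RESULTS

Theorem 1 of Víšek (2009a) states that every sequence of solutions of (2) is weakly consistent under conditions C1–C4. These require i.i.d. data with absolutely continuous laws and finite second moments, a Lipschitz weight function, instruments independent of the errors, and positive definiteness of several moment matrices. They also contain two global assumptions. The first is

$$(\beta-\beta^0)'\psi(\beta)\ne0\qquad\text{for all }\beta\neq\beta^0. \tag{3}$$

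The second concerns $\xi_u=u'ZX'u$ and its negative part $\xi_u^-$. For some $a,\lambda>0$ and $t\in(0,1)$,

$$a\,w(t)\Big(t-\sup_{\|u\|=\lambda}P(\xi_u<a)\Big)>\sup_{\|u\|\le\lambda}E\,\xi_u^-. \tag{4}$$

Víšek (2009b, 2017) added $\sqrt n$-consistency and heteroscedastic errors, with $p$ fixed. To our knowledge these are the strongest results covering all solutions of (2).

Related work treats other estimators. Čížek (2016) developed the asymptotics of the generalized method of trimmed moments. Jiao (2026) studied iterated trimmed two-stage least squares in fixed dimension, started from a consistent estimator. Xia, Wainwright and Newey (2024) gave finite-sample bounds for unweighted instrumental variables with bounded $Z_ie_i$. Rohatgi and Syrgkanis (2022) obtained error $O(\sqrt\eta)$ for a filtering algorithm when all variables may be corrupted. With exogenous regressors, Shen and Sanghavi (2019) and Awasthi et al. (2022) analysed trimming under corrupted responses, and Loh (2017) bounded the errors of local stationary points of robust losses.

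Theorem 1 below replaces C1–C4 by an exact criterion, and Corollary 2 verifies the criterion from assumptions on the model. Theorems 2 and 3 give finite-sample bounds for all solutions, over the whole of $R^p$, when $w$ is trimming. Their constants do not depend on $p$.

## WHY TIES AND INFINITE COEFFICIENTS ARE ADMITTED

The sum in (2) jumps when two residuals exchange ranks, so it may jump over zero. Solutions may also escape to infinity. We average over ties to handle the first difficulty. For the second we compactify the parameter space, a classical device in consistency proofs (compare Huber (1967)).

For $\theta=(b_0,b)\in R\times R^p$ put $R(\theta)=b_0Y-X'b$ and

$$\Phi_n(\theta)=\operatorname{conv}\Big\{\frac1n\sum_{i=1}^n w_{\pi(i)}Z_iR_i(\theta):\ \pi\text{ a ranking of the }|R_i(\theta)|\Big\}.$$

Then $\Phi_n(\lambda\theta)=\lambda\Phi_n(\theta)$ for all real $\lambda$.

**Definition 1** *A vector $\beta$ is an* ordinary solution *if it satisfies (2), and a* solution *if $0\in\Phi_n(1,\beta)$. It is a* $\delta$-solution *if $\Phi_n(1,\beta)$ contains a vector of norm at most $\delta(1+\|\beta\|)$.*

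Every ordinary solution is a solution. The two notions agree at any $\beta$ without ties.

**Lemma 1** *For arbitrary data the following hold.*

*(i) There is $\theta\in\mathbb S$ with $0\in\Phi_n(\theta)$.*

*(ii) If $\beta'y<0$ for all $y\in\Phi_n(1,\beta)$ and all $\beta$ on some sphere $\|\beta\|=\ell>0$, then a solution exists.*

**Proof:** Let $\varphi_j(\theta)$ be the average of $n^{-1}\sum_iw_{\pi(i)}Z_iR_i(\theta)$ over all permutations $\pi$, with probabilities proportional to $\exp\{j\sum_i\pi(i)|R_i(\theta)|\}$. The map $\varphi_j$ is continuous and odd.

The rankings at $\theta$ are exactly the maximizers of $\sum_i\pi(i)|R_i(\theta)|$. So if $\theta_j\to\theta$, the probability at $\theta_j$ of every other permutation tends to zero. Hence all limit points of the bounded sequence $\varphi_j(\theta_j)$ lie in $\Phi_n(\theta)$. The same holds along subsequences.

By the Borsuk–Ulam theorem, each $\varphi_j:\mathbb S\to R^p$ has a zero. A limit point of these zeros proves (i).

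For (ii), apply Brouwer's theorem to the projection of $\beta+\varphi_j(1,\beta)$ onto the ball of radius $\ell$. A fixed point $\beta_j$ satisfies either $\varphi_j(1,\beta_j)=0$, or $\|\beta_j\|=\ell$ and $\beta_j'\varphi_j(1,\beta_j)\ge0$. If the second case occurred infinitely often, a limit would contradict the hypothesis. So any limit point of the $\beta_j$ is a solution. □

## CRITERION FOR CONSISTENCY

In this section $p$ is fixed. Put

$$H=\|Z\|\ \text{ if $w$ is trimming},\qquad H=(1+\|Z\|)(|Y|+\|X\|)\ \text{ otherwise}.$$

**Definition 2** *An array of data sets of sizes $n=1,2,\dots$ is* $P$-regular *if $P_n\to P$ weakly and $\lim_{k\to\infty}\limsup_nP_n[H\,1\{H>k\}]=0$.*

Let $Q$ be the quantile function of $|R(\theta)|$ under $P$. A *rank variable* at $\theta$ is a uniform variable $U$ on $(0,1)$, defined jointly with $D$, such that $|R(\theta)|=Q(U)$ a.s. When $EH<\infty$, put

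$$\Psi(\theta)=\big\{E[w(U)Z\,R(\theta)]:\ U\text{ a rank variable at }\theta\big\}.$$

These expectations exist, since $w(U)|R(\theta)|\le Q(1-\alpha)$ for trimming $w$.

If $|R(\theta)|$ has a continuous distribution function $F$, then $U=F(|R(\theta)|)$ a.s. In particular $\Psi(1,\beta)=\{\psi(\beta)\}$ when $F_\beta$ is continuous. The set-valued form is needed, for example, with an intercept.

**A2** *We have $0\notin\Psi(1,\beta)$ for all $\beta\ne\beta^0$, and $0\notin\Psi(0,u)$ for all $u\ne0$.*

**Lemma 2** *Let the array be $P$-regular. If, along a subsequence, $\theta_n\to\theta$, $y_n\in\Phi_n(\theta_n)$ and $y_n\to y$, then $y\in\Psi(\theta)$.*

**Proof:** We write $y_n$ as an expectation and pass to the limit. Draw a ranking $\pi$ according to the convex coefficients that represent $y_n$. Independently, draw an index $I$ uniformly from $\{1,\dots,n\}$.

Put $D^{(n)}=D_I$ and $U_n=(\pi(I)-\frac12)/n$. Let $Z^{(n)}$ and $R^{(n)}$ be the instrument and the value of $R(\theta_n)$ at $D^{(n)}$. Then

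$$y_n=E\big[w(U_n-\tfrac1{2n})Z^{(n)}R^{(n)}\big],\qquad |R^{(n)}|=Q_n(U_n), \tag{5}$$

where $Q_n$ is the quantile function of $|R(\theta_n)|$ under $P_n$.

The triple $D^{(n)}$ has law $P_n$, and $U_n$ is uniform on its grid. By tightness and Skorokhod's representation, we may assume along a further subsequence that $(D^{(n)},U_n)\to(D,U)$ a.s., with $D\sim P$ and $U$ uniform.

Then $R^{(n)}\to R(\theta)$ a.s. Consequently $Q_n(t_n)\to Q(t)$ whenever $t_n\to t$ and $t$ is a continuity point of $Q$. The monotone functions $Q$ and $w$ have only countably many discontinuities. Hence $|R(\theta)|=Q(U)$ a.s., and the integrand in (5) converges a.s. to $w(U)ZR(\theta)$.

If $w$ is not trimming, the norm of the integrand is at most a constant times $H(D^{(n)})$. If $w$ is trimming and $n\ge1/\alpha$, it is at most $Q_n(1-\alpha/2)\|Z^{(n)}\|$, and these quantiles are bounded in $n$. In both cases uniform integrability gives $y=E[w(U)ZR(\theta)]$. □

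**Theorem 1** *Let A1 hold and $EH<\infty$. The following are equivalent.*

*(a) Condition A2 holds.*

*(b) For every $P$-regular array, solutions exist for all large $n$, and for every sequence $\delta_n\downarrow0$,*

$$\sup\{\|\beta-\beta^0\|:\ \beta\text{ is a }\delta_n\text{-solution}\}\to0.$$

*(c) For every $P$-regular array, every sequence of ordinary solutions converges to $\beta^0$.*

**Proof:** *(a) implies (b).* Put $\theta(\beta)=(1,\beta)/\|(1,\beta)\|$. Consider points $\theta_n\in\mathbb S$ with nonnegative first coordinate and $\operatorname{dist}(0,\Phi_n(\theta_n))\to0$. By Lemma 2, each limit point $\theta$ satisfies $0\in\Psi(\theta)$. By A2 and homogeneity, $\theta=\theta(\beta^0)$. Thus $\theta_n\to\theta(\beta^0)$.

Apply this first to the zeros from Lemma 1(i), with their signs changed if necessary. Their first coordinates are eventually positive, so solutions exist. Next apply it to $\theta(\beta_n)$, where the $\beta_n$ are arbitrary $\delta_n$-solutions. Here the distance is at most $\sqrt2\,\delta_n$, so $\beta_n\to\beta^0$.

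*(b) implies (c)* is immediate.

*(c) implies (a).* Suppose that A2 fails. Then $E[w(U)ZR(\theta)]=0$ for some rank variable $U$, where either $\theta=(1,\beta^*)$ with $\beta^*\neq\beta^0$, or $\theta=(0,u)$ with $\|u\|=1$. We perturb an i.i.d. sample slightly so that this zero becomes an ordinary solution.

Take independent copies $(D_i,U_i)$ of $(D,U)$. Let $\pi_n(i)$ be the rank of $U_i$ among $U_1,\dots,U_n$. Then $\pi_n$ is also a ranking of the $|R_i|$, where $R_i=R_i(\theta)$. Put $a_i=w_{\pi_n(i)}$.

By the Glivenko–Cantelli theorem, $\max_{i\le n}|\pi_n(i)/n-U_i|\to0$ a.s. So the empirical law of $(D_i,\pi_n(i)/n)$ converges weakly to the law of $(D,U)$. The sample is a.s. $P$-regular, and the uniform integrability argument of Lemma 2 gives, a.s.,

$$y_n=\frac1n\sum_i a_iZ_iR_i\to0,\qquad g_n=\frac1n\sum_ia_i|R_i|\to g=E[w(U)|R(\theta)|].$$

If $g>0$, replace $Z_i$ by $\tilde Z_i=Z_i-\operatorname{sign}(R_i)\,y_n/g_n$ for large $n$.

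If $g=0$, then $Q=0$ on $(0,t_w)$, so $P(R(\theta)=0)\ge t_w$. An observation with $a_iR_i\ne0$ has rank greater than $\#\{j:R_j=0\}$ and at most $nt_w+1$. There are a.s. only $o(n)$ such observations. Set $\tilde Z_i=0$ for them, and $\tilde Z_i=Z_i$ otherwise.

In both cases $\sum_ia_i\tilde Z_iR_i=0$. If $\theta=(1,\beta^*)$, then $\beta^*$ is an ordinary solution for the new data. If $\theta=(0,u)$, replace also $X_i$ by $\tilde X_i=X_i+Y_iu/n$. Then $Y_i-\tilde X_i'(nu)=nR_i$, so $nu$ is an ordinary solution.

These changes preserve weak convergence and uniform integrability. We have therefore obtained a $P$-regular array that violates (c). □

**Corollary 1** *Let A1 hold.*

*(i) Let $(D_i)$ be stationary and ergodic with $EH<\infty$, and let A2 hold. Then, with probability one, solutions exist for all large $n$ and converge to $\beta^0$ uniformly over the set of solutions.*

*(ii) The same holds for independent $D_i$ whose average laws converge weakly to a law $P$ satisfying A2, if $\sup_iEH(D_i)^{1+\zeta}<\infty$ for some $\zeta>0$.*

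*(iii) For trimming $w$, both statements remain true when $o(n)$ of the pairs $(Y_i,X_i)$ are replaced arbitrarily.*

*(iv) Conditions C1–C4 of Víšek (2009a) imply the assumptions of (i).*

**Proof:** Apply the ergodic theorem, or the strong law for independent variables with bounded moments of order $1+\zeta$. Use it for a countable convergence-determining class and for $H1\{H>k\}$, $k=1,2,\dots$. This shows that the data are a.s. $P$-regular, which proves (i) and (ii). The replacement in (iii) affects neither the weak limit nor $H=\|Z\|$.

For (iv), the second moments give $EH<\infty$, and (3) gives the first half of A2. For $\|u\|=\lambda$ and any uniform $U$, inequality (4) gives

$$E[w(U)\xi_u]\ \ge\ a\,w(t)\,P(\xi_u\ge a,\ U\le t)-E\xi_u^-\ \ge\ a\,w(t)\big(t-P(\xi_u<a)\big)-E\xi_u^->0.$$

Thus $u'y<0$ for every $y\in\Psi(0,u)$, which is the second half. □

**Remark 1** Víšek also writes the equations in a form that gives tied residuals their lowest rank. Under C1–C3 the fraction of tied residuals at any one value tends to zero uniformly in $\beta$, by the Glivenko–Cantelli theorem for hyperplanes. Since his $w$ is Lipschitz, solutions under that convention are $\delta_n$-solutions with $\delta_n\to0$. Theorem 1 covers them too.

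The criterion can be checked directly in a standard class of models.

**Corollary 2** *Let A1 hold and $EH<\infty$. Suppose that $X=\Gamma Z+V$ with $\Gamma$ nonsingular, and that $P(v'Z=0)<t_w$ for all $v\ne0$. Let $\mathcal G$ be a $\sigma$-field with respect to which $Z$ is measurable. Suppose that, given $\mathcal G$, every linear combination of $(e,V)$ either vanishes or has an even density that is strictly decreasing on $(0,\infty)$. Then A2 holds.*

**Proof:** Every $\theta$ occurring in A2 has the form $(b_0,\,b_0\beta^0+b)$ with $b\ne0$. Then $-R(\theta)=m+N$, where $m=b'\Gamma Z$ and $N=V'b-b_0e$.

Let $U$ be a rank variable, and define a measure $\mu$ on $(0,1]$ by $\mu((x,1])=w(x+)$ for $0\le x<1$. Then

$$-b'\Gamma\,E[w(U)ZR(\theta)]=\int E\big[m(m+N)1\{U<t\}\big]\,\mu(dt). \tag{6}$$

Fix $t$ and put $c=Q(t)$, with $c=\infty$ if $t=1$. On the $\mathcal G$-event where $N$ vanishes, $m(m+N)=m^2$. On its complement, $1\{U<t\}=1\{|m+N|\le c\}$ a.s. There, if $f$ is the conditional density of $N$,

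$$E\big[m(m+N)1\{|m+N|\le c\}\mid\mathcal G\big]=|m|\int_0^cx\,\{f(x-|m|)-f(x+|m|)\}\,dx. \tag{7}$$

The right side is nonnegative, and it is positive when $m\neq0$ and $c>0$.

So the integrand in (6) is nonnegative, and it is positive whenever $P(U<t,\ m\ne0)>0$. This holds for all $t>P(m=0)$. Those $t$ have positive $\mu$-measure because $P(m=0)<t_w$. Hence (6) is positive. □

**Remark 2** Condition (4) excludes simple Gaussian models. Let $p=1$, and let $(Z,X)$ be standard bivariate normal with correlation $\varrho$. Then (4) requires

$$\sup_{a>0}aP(ZX\ge a)>E(ZX)^-.$$

At $\varrho=0$ the left side is strictly smaller than $E(ZX)^+=E(ZX)^-$. By continuity, (4) fails for all small $\varrho>0$, whatever $w$ is. If $e$ is centred, jointly normal with $(X,Z)$ and independent of $Z$, then Corollary 2 applies for every $\varrho\ne0$ and every $w$.

**Remark 3** The second half of A2 does not follow from (3). Let $p=1$, $\beta^0=0$ and $w(1/2)=0$. Let $X,e$ be independent standard normal variables, and put $Z=X1\{|X|>2\}$. Formula (7) gives $\beta\psi(\beta)<0$ for all $\beta\ne0$. However, for large $n$ and sufficiently large $|\beta|$, every observation with positive weight has $Z_i=0$. All such $\beta$ solve (2).

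## CONSISTENCY IN GROWING DIMENSION AND UNDER CONTAMINATION

Now $n$ and $p\le n$ are arbitrary, and $P$ denotes the average of the laws of $D_1,\dots,D_n$.

**A3** *The $D_i$ are independent, $w(1-\alpha)=0$ for some $\alpha\in(0,1)$, and $F_\beta$ is continuous for every $\beta$. For some $q>2$ and $K>0$, we have $E|v'Z|^q\le K^q$ for all unit vectors $v$.*

**Definition 3** *An* $\eta$-contamination *replaces the pairs $(Y_i,X_i)$, $i\in O$, by arbitrary values, where $\#O\le\eta n$ and $0\le\eta<1$. The set $O$ and the new values may depend on the entire sample.*

In this section $P_n$ refers to the original data and $\Phi_n$ to the contaminated data. Let $A$ range over intersections of two open or closed half-spaces of $R^{2p+1}$. Put

$$\Delta=\max\Big\{\sup_A|(P_n-P)(A)|,\ \ \frac1K\sup_{A,\ \|v\|=1}\big|(P_n-P)[(v'Z)^+1_A]\big|\Big\},\qquad\varepsilon=\Delta+\eta^{1-1/q}.$$

Lemma 4 in the Appendix shows that for each $t>0$, with probability at least $1-e^{-t}-n^{1-q/2}$,

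$$\varepsilon\le C_q\sqrt{(p+t)/n}+\eta^{1-1/q}, \tag{8}$$

where $C_q$ depends only on $q$.

Let $s(\beta)$ be the $(1-\alpha/2)$-quantile of $|r(\beta)|$ under $P$. Put

$$T(\beta,c)=E[Z\,r(\beta)1\{|r(\beta)|\le c\}],\qquad d_k=w_k-w_{k+1}.$$

Note that $d_k\ge0$ and $\sum_{k=1}^nd_k=1$.

**Lemma 3** *Let A1 and A3 hold, and let $\varepsilon\le\alpha/2$. Take any $\eta$-contamination and any $\beta$. Let $c_k$ be the $k$-th smallest absolute residual in the contaminated sample. Then*

$$\frac kn-\varepsilon\le F_\beta(c_k)\le\frac{k-1}n+\varepsilon. \tag{9}$$

*Moreover, $c_k\le s(\beta)$ whenever $d_k>0$, and*

$$\Big\|y-\sum_kd_kT(\beta,c_k)\Big\|\le12K\varepsilon\,s(\beta)\qquad\text{for all }y\in\Phi_n(1,\beta). \tag{10}$$

**Proof:** The idea is that a retained residual is at most $s(\beta)$ in absolute value, even if its observation has been replaced. We omit $\beta$ from the residuals and write $\tilde r_i$ for the contaminated ones.

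At least $k$ of the $|\tilde r_i|$ are at most $c_k$, and at most $k-1$ are smaller than $c_k$. The two corresponding fractions differ from $F_\beta(c_k)$ by at most $\Delta+\eta\le\varepsilon$. This proves (9). If $d_k>0$, then $(k-1)/n<1-\alpha$. Hence $F_\beta(c_k)<1-\alpha/2$, and $c_k\le s(\beta)$.

Fix a unit vector $v$. We need three estimates. First,

$$r1\{|r|\le c\}=\int_0^c\big(1\{x<r\le c\}-1\{-c\le r<-x\}\big)\,dx.$$

Splitting $v'Z$ into its positive and negative parts, we obtain

$$\big|(P_n-P)[v'Z\,r\,1\{|r|\le c\}]\big|\le4K\Delta c. \tag{11}$$

Second, the two hyperplanes $r=\pm c$ are $P$-null, so

$$P_n\big[|v'Z|1\{|r|=c\}\big]\le4K\Delta. \tag{12}$$

Third, for every $M>0$,

$$\frac1n\sum_{i\in O}(v'Z_i)^+\le\eta M+P_n[(v'Z)^+1\{v'Z>M\}]\le\eta M+K^qM^{1-q}+K\Delta.$$

If $\eta>0$, take $M=K\eta^{-1/q}$ and add the same bound for $-v$. This gives

$$\frac1n\sum_{i\in O}|v'Z_i|\le K(4\eta^{1-1/q}+2\Delta), \tag{13}$$

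which is trivially true if $\eta=0$.

Let $\pi$ be a ranking of the $|\tilde r_i|$, and put $S_k=n^{-1}\sum_{\pi(i)\le k}Z_i\tilde r_i$. Compare $v'S_k$ term by term with $P_n[v'Z\,r1\{|r|\le c_k\}]$.

- For $i\notin O$ the summands agree unless $|r_i|=c_k$. In that case they differ by at most $c_k|v'Z_i|/n$.
- For $i\in O$ they differ by at most $2c_k|v'Z_i|/n$.

Hence (11)–(13) give

$$\|S_k-T(\beta,c_k)\|\le c_kK(12\Delta+8\eta^{1-1/q})\le12K\varepsilon c_k.$$

Finally, $n^{-1}\sum_iw_{\pi(i)}Z_i\tilde r_i=\sum_kd_kS_k$. The $c_k$ do not depend on $\pi$, so (10) follows by convexity. □

Our first bound assumes nothing about the relation between $X$ and $Z$.

**Theorem 2** *Let A1 and A3 hold, and let $w$ be Lipschitz with constant $L$. If $\varepsilon\le\alpha/2$, then every solution $\hat\beta$ for every $\eta$-contamination satisfies*

$$\|\psi(\hat\beta)\|\le(12+L)K\varepsilon\,s(\hat\beta). \tag{14}$$

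*Suppose in addition that $\|\psi(\beta)\|\ge\kappa\,s(\beta)\min\{1,\|\beta-\beta^0\|\}$ for all $\beta$, and that $(12+L)K\varepsilon<\kappa$. Then*

$$\|\hat\beta-\beta^0\|\le(12+L)K\varepsilon/\kappa.$$

**Proof:** We have $\sum_kd_kT(\beta,c_k)=E[w_JZr]$, where $J$ is the first index with $c_J\ge|r|$, and $J=n+1$ if there is none. Note that $w_{n+1}=0=w(1)$.

By (9), $|F_\beta(|r|)-(J-1)/n|\le\varepsilon$. Hence $|w_J-w(F_\beta(|r|))|\le L\varepsilon$. Both weights vanish when $|r|>s(\beta)$. Since $E|v'Z|\le K$ for unit $v$, it follows that

$$\|E[w_JZr]-\psi(\beta)\|\le LK\varepsilon\,s(\beta).$$

Combining this with (10) at $y=0$ proves (14). The last assertion follows on dividing by $s(\hat\beta)>0$. □

We next remove both the identification hypothesis and the continuity of $w$, using assumptions on the model instead.

**A4** *Under $P$ we have $X=\Gamma Z+V$ with $\Gamma$ nonsingular. Given some $\sigma$-field $\mathcal G$ with respect to which $Z$ is measurable, $(e,V)$ is centred normal with an arbitrary $\mathcal G$-measurable covariance matrix, possibly singular. There are $\gamma>0$ and $0\le\rho<\tau<1$ such that $w(\tau)>0$ and $P(|v'Z|<\gamma)\le\rho$ for all unit vectors $v$.*

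This covers multivariate $t$ errors with any number of degrees of freedom, including Cauchy errors. It also covers contaminated normal errors and arbitrary dependence of the covariance matrix on $Z$. Exogenous regressors, including an intercept, correspond to zero coordinates of $V$. The small-ball assumption is of the kind used by Mendelson (2015).

Choose $\sigma$ and $\nu$ so that

$$P(|e|>\sigma)\le\frac\alpha8,\qquad P\big(|V'b|>\nu\|\Gamma'b\|\big)\le\frac\alpha8\quad\text{for all }b.$$

Thus $\sigma$ is the scale of the error, and $\nu$ is the noise-to-signal ratio of the first stage.

**Theorem 3** *Let A1, A3 and A4 hold. There are $c_*,C_*>0$, depending only on $q,K,\alpha,\gamma,\rho,\tau$ and $w(\tau)$, with the following property. Let $t>0$ and suppose that*

$$(1+\nu)\Big(\sqrt{\frac{p+t}n}+\eta^{1-1/q}\Big)\le c_*.$$

*Then, with probability at least $1-e^{-t}-n^{1-q/2}$, every $\eta$-contaminated sample has a solution, and all its solutions satisfy*

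$$\|\Gamma'(\hat\beta-\beta^0)\|\le C_*\,\sigma\Big(\sqrt{\frac{p+t}n}+\eta^{1-1/q}\Big). \tag{15}$$

**Proof:** We show that outside a small ball every vector of $\Phi_n$ points inwards. The substitution

$$(Y,X,\beta)\mapsto\big(Y-X'\beta^0,\ \Gamma^{-1}X,\ \Gamma'(\beta-\beta^0)\big)$$

preserves all residuals. So we may take $\beta^0=0$ and $\Gamma=I$. Put

$$\kappa=\frac{\gamma^2w(\tau)(\tau-\rho)^3}{16},\qquad\bar\nu=\nu+\frac{2K}{\sqrt\alpha}.$$

For sufficiently small $c_*$, the event (8) implies

$$\varepsilon\le\min\Big\{\frac\alpha2,\ \frac{\tau-\rho}2,\ \frac\kappa{24K\bar\nu}\Big\}. \tag{16}$$

We work on this event.

Fix $\beta\ne0$. Put $v=\beta/\|\beta\|$, $m=Z'\beta$ and $N=V'\beta-e$, so that $-r(\beta)=m+N$. Chebyshev's inequality gives $P(|m|>2K\|\beta\|/\sqrt\alpha)\le\alpha/4$. Therefore

$$s(\beta)\le\sigma+\bar\nu\|\beta\|. \tag{17}$$

Let $\Pi_c=P(|r(\beta)|\le c\mid\mathcal G)$ and $G=\{|v'Z|\ge\gamma\}$. Apply Lemma 5 of the Appendix conditionally on $\mathcal G$, and then Jensen's inequality. For every $c\ge0$,

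$$-v'T(\beta,c)\ \ge\ \frac{E[m^2\Pi_c^3]}{2\|\beta\|}\ \ge\ \frac{\gamma^2\|\beta\|}2\big(E[1_G\Pi_c]\big)^3\ \ge\ \frac{\gamma^2\|\beta\|}2\big[(F_\beta(c)-\rho)^+\big]^3.$$

In particular, $-v'T(\beta,c_k)\ge0$ for every $k$. For $k>n\tau$, (9) and (16) give $F_\beta(c_k)-\rho\ge(\tau-\rho)/2$. Also

$$\sum_{k>n\tau}d_k=w(\lfloor n\tau\rfloor/n)\ge w(\tau).$$

It follows that $-v'\sum_kd_kT(\beta,c_k)\ge\kappa\|\beta\|$.

By (10), (17) and (16), every $y\in\Phi_n(1,\beta)$ therefore satisfies

$$-v'y\ \ge\ \kappa\|\beta\|-12K\varepsilon(\sigma+\bar\nu\|\beta\|)\ \ge\ \frac\kappa2\|\beta\|-12K\varepsilon\sigma.$$

The right side is positive when $\|\beta\|>24K\sigma\varepsilon/\kappa$. No such $\beta$ is a solution, and Lemma 1(ii) shows that a solution exists. Substituting (8) gives (15). □

**Remark 4** If $EZZ'=I$, the left side of (15) is the $L_2$ norm of $(\Gamma Z)'(\hat\beta-\beta^0)$. Suppose that $\sigma$, $\nu$ and the parameters of A3 and A4 stay fixed. Then all solutions are consistent in this norm as soon as $p=o(n)$ and $\eta\to0$.

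The rate $\sqrt{p/n}$ cannot be improved by any estimator. Indeed, the model includes $X=Z\sim N(0,I)$ with independent standard normal errors, where this is the classical minimax rate (Wainwright (2019), Chapter 15).

The second term in (15) is also of the correct order for the IWV.

**Proposition 1** *Let $w$ be trimming, $w(\tau)>0$ with $\tau>0$, and $q>2$. For every sufficiently small $\eta>0$ there is an i.i.d. model with the following properties. It satisfies A3 and A4 with $p=1$, $\Gamma=1$, $K=3/2$, $\gamma=1$, $\rho=\nu=0$ and standard normal errors. With probability tending to one, some $\eta$-contamination forces all solutions to satisfy*

$$|\hat\beta-\beta^0|\ge\tau w(\tau)\,\eta^{1-1/q}/5.$$

**Proof:** Take $\eta^{1-1/q}<\min\{\alpha,\tau\}/2$. Let $\beta^0=0$ and $X=Z$. Let $Z$ be symmetric and independent of $e$, with $|Z|=\eta^{-1/q}$ with probability $\eta/2$ and $|Z|=1$ otherwise.

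On $O=\{i:|Z_i|>1\}$ replace $(Y_i,X_i)$ by $(\frac\tau2\operatorname{sign}Z_i,\ 0)$. With probability tending to one, $\#O\le\eta n$ and $\varepsilon\le\min\{\alpha,\tau\}/2$.

For every $\beta$ the replaced residuals have absolute value $\tau/2$. Also $F_\beta(\tau/2)\le\tau/2$, since the normal density is below $1/2$. By (9), their ranks are at most $n\tau$. So their contribution to any element of $\Phi_n(1,\beta)$ is at least

$$\tau w(\tau)\eta^{1-1/q}/4-o_P(1).$$

Now apply (11), (12) and Lemma 4 with $Z^\circ=Z1\{|Z|=1\}$ as the instrument. Uniformly in $\beta$, the remaining observations contribute

$$\sum_kd_kE\big[Z^\circ r(\beta)1\{|r(\beta)|\le c_k\}\big]+o_P(1)s(\beta).$$

By Lemma 5, the sum has absolute value at most $|\beta|$. Using (17), every solution therefore satisfies

$$\tau w(\tau)\eta^{1-1/q}/4\le|\hat\beta|+o_P(1)(1+|\hat\beta|),$$

and the claim follows. □

**Remark 5** Some restriction on the contamination of instruments is unavoidable. Given any $\beta$, take an observation with positive weight and nonzero residual. Changing its instrument alone can make (2) hold at $\beta$.

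Suppose that the instruments indexed by $O$ are also replaced, by $\tilde Z_i$. Let $\hat\lambda$ be the largest eigenvalue of the observed second-moment matrix of the instruments. The Cauchy–Schwarz inequality gives $n^{-1}\sum_{i\in O}|v'\tilde Z_i|\le(\eta\hat\lambda)^{1/2}$. Hence Lemma 3 and Theorem 2 remain valid with $\varepsilon$ increased by $(\eta\hat\lambda)^{1/2}/K$. So does the bound $24K\sigma\varepsilon/\kappa$ obtained under (16).

## CONCLUDING REMARKS

For a fixed law, consistency of all IWV solutions is governed by the zeros of the population equation, including its zeros at infinity. In the models of Theorem 3 there are no distant solutions, with high probability. Any algorithm that finds a solution therefore attains (15), wherever it starts.

The results have the following limits.

- Necessity in Theorem 1 concerns consistency along all $P$-regular arrays, that is, consistency which survives vanishing perturbations of the data.
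- Existence is proved for solutions in which tied ranks may be averaged. We do not claim that ordinary solutions always exist.
- Theorems 2 and 3 require trimming weights and independent observations. They do not contain earlier fixed-dimension $\sqrt n$ results for weights that stay positive.
- Proposition 1 is specific to the IWV. We do not claim that its contamination rate is minimax.

## APPENDIX

Here we prove the two auxiliary lemmas used above. The first uses a localized Vapnik–Chervonenkis (VC) bound, a tool that Bartl and Mendelson (2022) also apply to marginals with few moments.

**Lemma 4** *Let A3 hold and $p\le n$. For every $t>0$, we have $\Delta\le C_q\sqrt{(p+t)/n}$ with probability at least $1-e^{-t}-n^{1-q/2}$.*

**Proof:** Rescale so that $K=1$. Then $E\|Z\|^q\le p^{q/2}$ by Minkowski's inequality. The suprema are unchanged when restricted to rational parameters, so they are measurable. Below, $C$ depends only on $q$. Fix $\omega\in(2/q,1)$.

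*Step 1: sets of small probability.* Let $\mathcal D$ be a class of intersections of three half-spaces, each intersection having probability at most $\delta^2\le1$. Put $W=\sup_{B\in\mathcal D}|(P_n-P)(B)|$.

The VC dimension of $\mathcal D$ is at most $Cp$. Its $L_2(P_n)$ covering numbers at radius $x\le1$ are therefore at most $(C/x)^{Cp}$ (van der Vaart and Wellner (1996), Theorem 2.6.4). Its $L_2(P_n)$ radius $\hat\delta\le1$ satisfies $\hat\delta^2\le\delta^2+W$.

Symmetrization and Dudley's entropy bound require only independence of the observations. Together with Jensen's inequality they give

$$EW\le C\sqrt{\frac pn}\,E\int_0^{\hat\delta}\sqrt{\log(C/x)}\,dx\le C\sqrt{\frac pn}\,(\delta^2+EW)^{\omega/2}.$$

Treating the cases $EW\le\delta^2$ and $EW>\delta^2$ separately, we obtain

$$EW\le C\Big\{\delta^\omega\sqrt{p/n}+(p/n)^{1/(2-\omega)}\Big\}. \tag{18}$$

With $\delta=1$, this bounds the mean of the first supremum in $\Delta$ by $C\sqrt{p/n}$.

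*Step 2: the weighted supremum.* Put $M=(n/p)^{1/(2q-2)}$ and write

$$(v'Z)^+1_A=\int_0^M1\{v'Z>x\}1_A\,dx+(v'Z-M)^+1_A.$$

At level $x$, apply (18) with $\delta^2=\min\{1,x^{-q}\}$. The expected supremum for the integral term is at most

$$C\sqrt{\frac pn}\int_0^\infty\min\{1,x^{-q\omega/2}\}\,dx+CM\Big(\frac pn\Big)^{1/(2-\omega)}\le C\sqrt{\frac pn}.$$

Here we used $q\omega/2>1$ and $\frac1{2-\omega}\ge\frac12+\frac1{2q-2}$.

For the remaining term, uniformly in $A$,

$$\big|(P_n-P)[(v'Z-M)^+1_A]\big|\le E(v'Z-M)^++\big|(P_n-P)(v'Z-M)^+\big|.$$

The first summand is at most $M^{1-q}=\sqrt{p/n}$. The function $x\mapsto(x-M)^+$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) therefore bound the expected supremum of the second summand by

$$4E\Big\|\frac1n\sum_i\varsigma_iZ_i\Big\|\le4\sqrt{p/n},$$

where the $\varsigma_i$ are independent random signs. Thus $E\Delta\le C\sqrt{p/n}$.

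*Step 3: deviations.* We use the Fuk–Nagaev inequality of Einmahl and Li (2008), which is Theorem 4 in the arXiv version. For independent centred vectors $\xi_i$ in a separable Banach space, and $q>2$, it gives

$$\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge2E\Big\|\sum_i\xi_i\Big\|+x\Big)\le e^{-x^2/(3\Lambda)}+Cx^{-q}\sum_iE\|\xi_i\|^q.$$

Here $\Lambda=\sup_f\sum_iEf(\xi_i)^2$, with the supremum over the dual unit ball.

Apply this in the supremum norm to finite subclasses of the functions defining $\Delta$, centred at their means under each $D_i$. Then let the subclasses increase. Each function has second moment at most 1 under $P$ and is bounded by $1+\|Z\|$. Hence $\Lambda\le n$ and $\sum_iE\|\xi_i\|^q\le Cnp^{q/2}$.

Take $x=C'\sqrt{n(p+t)}$ with $C'$ sufficiently large. The two terms on the right are then at most $e^{-t}$ and $n^{1-q/2}$. □

The last lemma bounds a truncated mean through a truncated variance. Lower bounds on such variances are also used by Daskalakis et al. (2018). What matters here is that the inequality does not involve the variance of $N$.

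**Lemma 5** *Let $N$ be a centred normal variable, possibly zero. For all $m\in R$ and $c\ge0$,*

$$\tfrac12m^2\Pr(|m+N|\le c)^3\ \le\ m\,E\big[(m+N)1\{|m+N|\le c\}\big]\ \le\ m^2.$$

**Proof:** The cases $N=0$, $c=0$ and $m=0$ are immediate. By scaling and symmetry, we may assume that $N$ has the standard normal density $\phi$ and that $m,c>0$. Put

$$h(x)=\Pr(|x+N|\le c),\qquad g(x)=E\big[x+N\ \big|\ |x+N|\le c\big].$$

The conditional density is proportional to $\exp(xy-y^2/2)$ for $y\in[-c,c]$. Hence $g(0)=0$, and $g'(x)$ is the conditional variance.

This density is bounded by $\phi(0)/h(x)$. Any density bounded by $B$ has variance at least $1/(12B^2)$. Since $h$ decreases on $[0,\infty)$ and $12\phi(0)^2<2$, we obtain $g'(x)\ge h(m)^2/2$ for $0\le x\le m$. Thus $m\,h(m)g(m)\ge m^2h(m)^3/2$, which is the lower bound.

The upper bound follows from $E[N1\{|m+N|\le c\}]=\phi(c+m)-\phi(c-m)\le0$. □
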